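\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\K}{\mathscr{C}}
\newtheorem{thm}{Theorem}

\title{Kernel Power \textit{k}-Means, Cell by Cell:\\ A Short Proof of Strong Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel power $k$-means smooths the kernel $k$-means objective by replacing a minimum with a power mean of order $s$. Paul, Chakraborty, Das and Xu proved that its optimal centroids converge almost surely to the population kernel $k$-means centroids as $n\to\infty$ and $s\to-\infty$. In this paper, we give a short, self-contained proof of their theorem under the same assumptions. We cut the support of the data into finitely many cells and observe that each cell eventually receives almost its full share of the sample. One chain of inequalities then rules out all distant centroids, for all $s$ sufficiently negative. The argument needs no net of centroids, empirical process bound, or convergence theorem for empirical measures. Its only probabilistic input is the strong law of large numbers for bounded real variables. The multi-kernel theorem follows in the same way.
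\end{abstract}

\section{Introduction}\label{sec:intro}
Center-based clustering summarizes a dataset by a few representative points. In $k$-means \citep{macqueen1967}, these are chosen so that the observations are close, in mean square, to their nearest representative. The kernel version first sends the data through a feature map $\phi$ into a Hilbert space $\Hi$. For centroids $\bTheta=(\btheta_1,\dots,\btheta_k)\in\Hi^k$ and a distribution $Q$, its loss is
\begin{equation}\label{eq:loss}
\Psi(\bTheta,Q)=\int \ell_{\bTheta}\,dQ,\qquad\text{where}\quad \ell_{\bTheta}(\bx)=\min_{1\le j\le k}\|\phi(\bx)-\btheta_j\|^2 .
\end{equation}
This loss can have many poor local minima. In the Euclidean case, \citet{xu2019} proposed to replace the minimum by a power mean whose order $s$ is lowered gradually to $-\infty$. \citet{paul2020} carried the method over to feature space and proved that it is strongly consistent. We follow their statement, Theorem~3 of that preprint; a journal version is \citet{paul2023}.

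The difficulty in such a theorem is that the estimated centroids depend on the sample, so the strong law cannot be applied to their loss directly. The usual remedy, following \citet{pollard1981}, is a uniform law of large numbers. \citet{chakraborty2020} and \citet{paul2020} obtain one by bracketing the power mean losses. In the kernel setting this uses the compactness of a closed convex hull in $\Hi$, the theorems of Dini and Heine--Cantor, and nets in both $\bTheta$ and $s$. Later analyses use Rademacher complexity, which also gives rates, for kernel $k$-means \citep{chakrabarty2022} and for power mean objectives in finite dimensions \citep{paul2021,vellal2022}. \citet{chen2025} study consistency under a random feature approximation.

In this paper, we prove the theorem of \citet{paul2020} directly. The proof bounds the objective from below at all centroids at once, and from above only at the population optimum. The lower bound comes from counting observations in finitely many cells, and does not involve $s$.

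After an example and some background, Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} contains the proof, and Section~\ref{sec:discussion} compares it with the other available routes.

\paragraph{Motivating Example}
Suppose that the data distribution $P$ has finite support, and let $P_n$ be the empirical distribution. The smallest ratio $\rho_n=\min_{\bx}P_n\{\bx\}/P\{\bx\}$ over the support tends to $1$ almost surely, and $P_n\ge\rho_nP$. Since losses are nonnegative,
\[
\Psi(\bTheta,P_n)\ge\rho_n\Psi(\bTheta,P)\qquad\text{for every }\bTheta .
\]
Thus centroids that are poor for $P$ cannot look good on a large sample, however many candidates there are. Our proof is this observation, with small cells in place of points.

\subsection{Background}
\paragraph{Consistency of \textit{k}-means}
A second classical approach treats the loss as a continuous function of the distribution in the Wasserstein metric \citep{pollard1982}. In this way \citet[Proposition~2.1]{biau2008} prove that the loss of approximate empirical minimizers in a Hilbert space converges to the optimum. Related continuity arguments apply in metric spaces \citep{jaffe2022,groisman2026}. We use none of these results, but we borrow two older ideas. Excluding distant parameters by a one-sided comparison with the true one goes back to \citet{wald1949}. Handling an equicontinuous family by partitioning the sample space goes back at least to \citet{rao1962}.

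\paragraph{Power means}
For $s<0$ and $\by\in(0,\infty)^k$, let $M_s(\by)=(\frac1k\sum_j y_j^s)^{1/s}$, and put $M_s(\by)=0$ when some $y_j$ is zero. If $m=\min_jy_j>0$, then $m^s/k\le\frac1k\sum_jy_j^s\le m^s$. Raising this to the negative power $1/s$ gives the textbook bounds \citep[Chapter~II]{hardy1952}
\begin{equation}\label{eq:sandwich}
\min_j y_j\;\le\;M_s(\by)\;\le\;k^{1/|s|}\min_j y_j ,
\end{equation}
which also hold when $m=0$. On $[0,\infty)^k$, the function $M_s$ is continuous and nondecreasing in each argument.

\section{Kernel Power \textit{k}-Means}\label{sec:method}
Let $\bX_1,\bX_2,\dots$ be independent draws from a distribution $P$ whose support $C\subset\mathbb{R}^p$ is compact, and let $P_n$ be the empirical distribution of the first $n$. Fix $k\ge1$ and a map $\phi:C\to\Hi$ into a real Hilbert space of any dimension. For $s<0$, the kernel power $k$-means objective, divided by $n$, is
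\begin{equation}\label{eq:kpk}
F_{n,s}(\bTheta)=\frac1n\sum_{i=1}^n M_s\big(\|\phi(\bX_i)-\btheta_1\|^2,\dots,\|\phi(\bX_i)-\btheta_k\|^2\big).
\end{equation}
Averaging \eqref{eq:sandwich} over the sample gives
\begin{equation}\label{eq:compare}
\Psi(\bTheta,P_n)\;\le\;F_{n,s}(\bTheta)\;\le\;k^{1/|s|}\,\Psi(\bTheta,P_n)\qquad\text{for all }\bTheta\in\Hi^k .
\end{equation}

Centroids are identified up to relabeling. Balls $B(\bTheta,r)$ and convergence refer to the distance $\min_\sigma\max_j\|\btheta_j-\btheta'_{\sigma(j)}\|$, where $\sigma$ ranges over permutations. The proof is the same for the Hausdorff distance.

\section{Theoretical properties}\label{sec:theory}
Write $\K$ for the closed convex hull of $\phi(C)$. We first record where the minimizers lie. The short proof, given in the appendix, is the projection argument of \citet[Theorem~1]{paul2020} applied to the hull of the sample.

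\begin{thm}\label{thm:hull}
For $s<0$, the minimum of $F_{n,s}$ over $\Hi^k$ is attained in $\K^k$. If $\phi(\bX_1),\dots,\phi(\bX_n)$ include $k$ distinct points, then every minimizer lies in $\K^k$.
\end{thm}

As in \citet{paul2020}, let $\bTheta_{n,s}\in\K^k$ be a minimizer of $F_{n,s}$; ties may be broken in any way. Let $\bTheta^\ast$ minimize $\Psi(\cdot,P)$, and put $\Psi^\ast=\Psi(\bTheta^\ast,P)$. Their two assumptions are as follows.
\begin{enumerate}
\item[A1.] $\phi$ is continuous on $C$.
\item[A2.] To each $r>0$ there corresponds an $\epsilon>0$ with $\Psi(\bTheta,P)>\Psi^\ast+\epsilon$ whenever $\bTheta\in\K^k\setminus B(\bTheta^\ast,r)$.
\end{enumerate}

\begin{thm}[Strong Consistency]\label{thm:main}
Assume A1 and A2. With probability one, $\bTheta_{n,s}\to\bTheta^\ast$ as $n\to\infty$ and $s\to-\infty$. That is, almost surely, for each $r>0$ there is an $N$ such that $\bTheta_{n,s}\in B(\bTheta^\ast,r)$ for all $n\ge N$ and all $s\le-N$.
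\end{thm}

\begin{proof}
It suffices to treat each $r\in\{1,\frac12,\frac13,\dots\}$ separately. Fix one, and take $\epsilon$ from A2.

By A1, $\phi(C)$ is compact, so $\K$ has finite diameter $D$. For $\bTheta\in\K^k$, the distance $\sqrt{\ell_{\bTheta}(\bx)}$ from $\phi(\bx)$ to the nearest centroid is at most $D$ and is $1$-Lipschitz in $\phi(\bx)$. Hence
\[
|\ell_{\bTheta}(\bx)-\ell_{\bTheta}(\bx')|\le 2D\,\|\phi(\bx)-\phi(\bx')\|\qquad(\bx,\bx'\in C).
\]
Cover $\phi(C)$ by finitely many balls of radius $\delta>0$, where $4D\delta\le\epsilon/2$. Their preimages, made disjoint, split $C$ into finitely many Borel cells $A$, on each of which every such $\ell_{\bTheta}$ varies by at most $\epsilon/2$. Discard the cells with $P(A)=0$. By the strong law of large numbers, almost surely
\begin{equation}\label{eq:slln}
\rho_n:=\min_A\frac{P_n(A)}{P(A)}\longrightarrow1
\qquad\text{and}\qquad
\Psi(\bTheta^\ast,P_n)\longrightarrow\Psi^\ast .
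\end{equation}

For every $s<0$ and every $\bTheta\in\K^k\setminus B(\bTheta^\ast,r)$,
\begin{equation}\label{eq:chain}
F_{n,s}(\bTheta)
\;\ge\;\sum_A P_n(A)\inf_A\ell_{\bTheta}
\;\ge\;\rho_n\sum_A P(A)\inf_A\ell_{\bTheta}
\;\ge\;\rho_n\Big(\Psi(\bTheta,P)-\frac\epsilon2\Big)
\;\ge\;\rho_n\Big(\Psi^\ast+\frac\epsilon2\Big).
\end{equation}
The four steps use, in order, \eqref{eq:compare}, the definition of $\rho_n$, the choice of the cells, and A2; the first two also use $\ell_{\bTheta}\ge0$. On the other hand, \eqref{eq:compare} gives
\begin{equation}\label{eq:upper}
F_{n,s}(\bTheta_{n,s})\;\le\;F_{n,s}(\bTheta^\ast)\;\le\;k^{1/|s|}\,\Psi(\bTheta^\ast,P_n).
\end{equation}
On the event \eqref{eq:slln}, as $n\to\infty$ and $s\to-\infty$, the right side of \eqref{eq:chain} tends to $\Psi^\ast+\epsilon/2$ and that of \eqref{eq:upper} tends to $\Psi^\ast$. So the former exceeds the latter once $n$ and $-s$ are large, and then $\bTheta_{n,s}\in B(\bTheta^\ast,r)$.
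\end{proof}

The event \eqref{eq:slln} depends neither on $s$ nor on the choice of minimizer. The theorem therefore covers every schedule $s_n\to-\infty$, including schedules chosen from the data.

\section{Discussion}\label{sec:discussion}
The proof above rests on the bounds \eqref{eq:sandwich}, one finite partition, and the strong law for the cell indicators and for the single function $\ell_{\bTheta^\ast}$. Two observations account for its brevity. First, only a lower bound has to be uniform in $\bTheta$, and there the power mean can simply be replaced by the minimum. This removes Dini's theorem, joint uniform continuity, and the net in $s$. Second, on each cell the empirical mass is at least $\rho_n$ times the true mass. This one number controls all the losses together, so the set $\K^k$ is never covered and only its boundedness is used.

It is fair to compare also with the shortest arguments that can be assembled from the literature. By \eqref{eq:compare}, $\bTheta_{n,s}$ approximately minimizes the empirical $k$-means loss. One could then quote \citet[Proposition~2.1]{biau2008}, but that result contains the statistical difficulty. Its proof needs a stability inequality for the Wasserstein distance and the almost sure convergence of empirical measures in that distance. One could instead quote a uniform law for the losses $\ell_{\bTheta}$. Proving it requires the compactness of $\K$ and a net of centroids, or a Rademacher bound with a concentration inequality, or the almost sure weak convergence of $P_n$ together with the uniformity theorem of \citet{rao1962}. The partition and the line \eqref{eq:chain} replace each of these.

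The argument also gives a little more at no cost. Because the limits in \eqref{eq:chain} and \eqref{eq:upper} differ by $\epsilon/2$, it applies to centroids in $\K^k$ that minimize $F_{n,s}$ only up to an error tending to zero. Independence is used only in \eqref{eq:slln}, so by Birkhoff's theorem stationary ergodic data are covered too. Unlike the Rademacher analyses, we do not aim at rates. Like the original theorem, ours concerns minimizers of the objective, and makes no claim that a given algorithm finds them.

\begin{thebibliography}{99}

\bibitem[Biau et~al.(2008)]{biau2008}
G.~Biau, L.~Devroye, and G.~Lugosi.
On the performance of clustering in Hilbert spaces.
\emph{IEEE Transactions on Information Theory}, 54:781--790, 2008.

\bibitem[Chakrabarty and Das(2022)]{chakrabarty2022}
A.~Chakrabarty and S.~Das.
On strong consistency of kernel $k$-means: A Rademacher complexity approach.
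\emph{Statistics and Probability Letters}, article 109291, 2022.

\bibitem[Chakraborty et~al.(2020)]{chakraborty2020}
S.~Chakraborty, D.~Paul, S.~Das, and J.~Xu.
Entropy regularized power $k$-means clustering.
arXiv:2001.03452, 2020.

\bibitem[Chen et~al.(2025)]{chen2025}
Y.~Chen, W.~Liang, T.~Liu, J.-J.~Huang, A.~Li, X.~Zhu, and X.~Liu.
Enhancing kernel power $K$-means: Scalable and robust clustering with random Fourier features and possibilistic method.
arXiv:2511.10392, 2025.

\bibitem[Groisman et~al.(2026)]{groisman2026}
P.~Groisman, M.~Jonckheere, J.~Serres, and M.~Sued.
$K$-means with learned metrics.
arXiv:2603.14601, 2026.

\bibitem[Hardy et~al.(1952)]{hardy1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Jaffe(2022)]{jaffe2022}
A.~Q. Jaffe.
Asymptotic theory of geometric and adaptive $k$-means clustering.
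arXiv:2202.13423, 2022.

\bibitem[MacQueen(1967)]{macqueen1967}
J.~MacQueen.
Some methods for classification and analysis of multivariate observations.
In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 281--297, 1967.

\bibitem[Paul et~al.(2020)]{paul2020}
D.~Paul, S.~Chakraborty, S.~Das, and J.~Xu.
Kernel $k$-means, by all means: Algorithms and strong consistency.
arXiv:2011.06461, 2020.

\bibitem[Paul et~al.(2021)]{paul2021}
D.~Paul, S.~Chakraborty, S.~Das, and J.~Xu.
Uniform concentration bounds toward a unified framework for robust clustering.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2110.14148.

\bibitem[Paul et~al.(2023)]{paul2023}
D.~Paul, S.~Chakraborty, S.~Das, and J.~Xu.
Implicit annealing in kernel spaces: A strongly consistent clustering approach.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 45, 2023.

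\bibitem[Pollard(1981)]{pollard1981}
D.~Pollard.
Strong consistency of $k$-means clustering.
\emph{The Annals of Statistics}, 9(1):135--140, 1981.

\bibitem[Pollard(1982)]{pollard1982}
D.~Pollard.
Quantization and the method of $k$-means.
\emph{IEEE Transactions on Information Theory}, 28(2):199--205, 1982.

\bibitem[Ranga~Rao(1962)]{rao1962}
R.~Ranga~Rao.
Relations between weak and uniform convergence of measures with applications.
\emph{The Annals of Mathematical Statistics}, 33(2):659--680, 1962.

\bibitem[Vellal et~al.(2022)]{vellal2022}
A.~Vellal, S.~Chakraborty, and J.~Xu.
Bregman power $k$-means for clustering exponential family data.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2206.10860.

\bibitem[Wald(1949)]{wald1949}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{The Annals of Mathematical Statistics}, 20(4):595--601, 1949.

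\bibitem[Xu and Lange(2019)]{xu2019}
J.~Xu and K.~Lange.
Power $k$-means clustering.
In \emph{International Conference on Machine Learning}, 2019.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs from Section~\ref{sec:theory}}
\subsection{Theorem~\ref{thm:hull}}
\begin{proof}
Let $S\subset\K$ be the convex hull of $\phi(\bX_1),\dots,\phi(\bX_n)$, a compact polytope, and let $\pi\btheta$ be the point of $S$ nearest to $\btheta$. For $\bz\in S$, convexity gives $\langle\bz-\pi\btheta,\btheta-\pi\btheta\rangle\le0$, and so
\[
\|\bz-\btheta\|^2\ge\|\bz-\pi\btheta\|^2+\|\btheta-\pi\btheta\|^2 .
\]
Projecting a centroid onto $S$ therefore increases no term of \eqref{eq:kpk}. Hence a minimizer of the continuous function $F_{n,s}$ on $S^k$ is a minimizer on $\Hi^k$.

Now suppose that the sample has $k$ distinct feature points and that $\btheta_j\notin S$. Some $\phi(\bX_i)$ differs from the other $k-1$ centroids, and it differs from $\btheta_j$ as well. All arguments of the $i$th term of \eqref{eq:kpk} are then positive. Projecting $\btheta_j$ strictly lowers one of them, and so strictly lowers that term. Thus $\bTheta$ is not a minimizer.
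\end{proof}

\subsection{Minimizers outside the hull}
This remark is not needed for Theorem~\ref{thm:main}. It shows that the convention $\bTheta_{n,s}\in\K^k$ loses nothing under A1 and A2.

If $\phi(C)$ has at least $k$ points, take disjoint open balls around $k$ of them. Their preimages are nonempty open subsets of the support $C$, so almost surely each is eventually hit by the sample. From then on, all minimizers lie in $\K^k$, for all $s<0$, by Theorem~\ref{thm:hull}.

The case $2\le|\phi(C)|<k$ cannot occur. There $\K$ is infinite, so some $\bTheta\in\K^k$ contains $\phi(C)$ together with a point not in $\bTheta^\ast$. It has zero loss, which contradicts A2.

Finally, if $\phi$ is constant and $k\ge2$, one centroid achieves zero loss and the others are arbitrary. In this case the convention is necessary.

\section{Generalization to the Multi-kernel Setting}
Let $\phi_l:C\to\Hi_l$, $1\le l\le L$, be continuous maps into Hilbert spaces, and let $\K_l$ be the closed convex hull of $\phi_l(C)$. The parameter $u=(\bTheta,\balpha)$ ranges over $U=(\K_1\times\dots\times\K_L)^k\times\Delta$, where $\Delta$ is the probability simplex in $\mathbb{R}^L$. Put
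\[
y_j(\bx,u)=\sum_{l=1}^L\alpha_l\|\phi_l(\bx)-\btheta_{j,l}\|^2,\qquad
\ell_u(\bx)=\min_jy_j(\bx,u),\qquad
H(\balpha)=\log L+\sum_{l=1}^L\alpha_l\log\alpha_l .
\]
The constant $\log L$ makes $H$ nonnegative and changes no minimizer. For $\lambda\ge0$, with the penalty normalized as in the consistency proof in the appendix of \citet{paul2020}, the objectives are
\[
F_{n,s}(u)=\int M_s\big(y_1(\bx,u),\dots,y_k(\bx,u)\big)\,dP_n+\lambda H(\balpha),\qquad
\Psi(u,Q)=\int\ell_u\,dQ+\lambda H(\balpha).
\]
Projecting each block as in Theorem~\ref{thm:hull} shows that $F_{n,s}$ has a global minimizer $u_{n,s}\in U$.

\begin{thm}[Strong Consistency]
Let $u^\ast\in U$. Suppose that to each $r>0$ there corresponds an $\epsilon>0$ with $\Psi(u,P)>\Psi(u^\ast,P)+\epsilon$ on $U\setminus B(u^\ast,r)$. Then, with probability one, $u_{n,s}\to u^\ast$ as $n\to\infty$ and $s\to-\infty$.
\end{thm}

\begin{proof}
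Fix $r\in\{1,\frac12,\dots\}$ and its $\epsilon$, and let $D$ be the largest diameter of the sets $\K_l$. For all $u\in U$,
\[
|\ell_u(\bx)-\ell_u(\bx')|\le2D\max_l\|\phi_l(\bx)-\phi_l(\bx')\| .
\]
The image of $C$ under $(\phi_1,\dots,\phi_L)$ is compact, so $C$ splits into finitely many Borel cells on each of which every $\ell_u$ varies by at most $\epsilon/2$. Discard the null cells and define $\rho_n$ as in \eqref{eq:slln}. Summing $\rho_nP(A)\le P_n(A)$ over the cells gives $\rho_n\le1$. Since $H\ge0$, the first three steps of \eqref{eq:chain} and the hypothesis yield, for $u\in U\setminus B(u^\ast,r)$,
\[
F_{n,s}(u)\ge\rho_n\Big(\int\ell_u\,dP-\frac\epsilon2\Big)+\lambda H(\balpha)
\ge\rho_n\Big(\Psi(u,P)-\frac\epsilon2\Big)
\ge\rho_n\Big(\Psi(u^\ast,P)+\frac\epsilon2\Big).
\]
By \eqref{eq:sandwich}, we also have $F_{n,s}(u_{n,s})\le F_{n,s}(u^\ast)\le k^{1/|s|}\Psi(u^\ast,P_n)$. Almost surely $\rho_n\to1$ and $\Psi(u^\ast,P_n)\to\Psi(u^\ast,P)$, so $u_{n,s}\in B(u^\ast,r)$ once $n$ and $-s$ are large.
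\end{proof}

\end{document}
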